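\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bdet}{\beta_\ast^{\mathrm{det}}}
\newcommand{\bmc}{\beta_\ast^{\mathrm{MC}}}
\newcommand{\Int}{T_{\int}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Dy}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{The Size of the Theory-to-Practice Gap:\\
Exact Sampling Rates for Neural Network Approximation Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

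\begin{document}
\maketitle

\begin{abstract}
We determine how fast functions that ReLU networks approximate at a given rate can be recovered or integrated from point samples. Grohs and Voigtlaender found the optimal order for recovery in the uniform norm, for networks with at least two hidden layers. For other norms and for integration, the known upper and lower bounds did not match. We find the exact order for recovery in every $L^p$, for deterministic quadrature, and for Monte Carlo quadrature. For networks with at least two hidden layers and at most polylogarithmic depth, only a small range of parameters in dimension two remains undecided. We also answer the question whether the formula for the uniform norm persists for one hidden layer. It does if the approximation rate is at most $1/2$. For every larger rate, the optimal order is bounded below independently of the dimension.
\end{abstract}

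\section{Introduction}

A method that fits a neural network to samples of a function $f$ can only succeed if some network of moderate size is close to $f$, and if the samples carry enough information to locate such a network. Adcock and Dexter \cite{AD} observed that trained networks often miss the rates promised by approximation theory. Grohs and Voigtlaender \cite{GV} proved that this \emph{theory-to-practice gap} affects every algorithm based on point samples.

They computed the size of the gap in one case: uniform approximation, with networks having at least two hidden layers. Three questions remained.
\begin{itemize}
\item[A.] What is the optimal order of approximation in $L^p$ for $p<\infty$? Grohs, Lanthaler and Trautner \cite{GLT} improved the hardness bound of \cite{GV} and asked whether their bound is sharp.
\item[B.] What are the optimal orders of deterministic and of Monte Carlo quadrature?
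\item[C.] Does the result for the uniform norm hold for one hidden layer? This is asked in \cite[Section~5]{GV}.
\end{itemize}
This paper answers these questions, with the exception described in Section~\ref{sub:comments}.

\subsection{Description of Results}

Let $Q=[0,1]^d$. Let $\Sigma_n$ consist of the functions computed by ReLU networks with at most $n$ nonzero weights, each of magnitude at most $\bc(n)$, and with at most $\bl(n)$ layers. Here $\bl:\N\to\N_{\ge2}$ and $\bc:\N\to\N\cup\{\infty\}$ are non-decreasing. For $\alpha>0$, the unit ball of the approximation space $A^{\alpha,\infty}_{\bl,\bc}(Q)$ of \cite{GV} is
\[
 U=\bigl\{f\in C(Q):\ \|f\|_\infty\le1\ \text{ and }\ \dist_{L^\infty(Q)}(f,\Sigma_n)\le n^{-\alpha}\text{ for all }n\in\N\bigr\}.
\]
We consider the embeddings $\iota_p:U\to L^p(Q)$, with $C(Q)$ as the target for $p=\infty$, and the integral $\Int f=\int_Qf$. For such a map $S$, let $\bdet(U,S)$ be the supremum of all $\beta$ for which deterministic methods with $m$ samples achieve the worst-case error $\mathcal O(m^{-\beta})$. Let $\bmc(U,S)$ be the analogue for Monte Carlo methods.

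Throughout the paper we assume that
\begin{equation}\label{eq:standing}
 \bl(n)\lesssim(\ln(2n))^\nu\ \text{ for some }\nu>0,
 \qquad
 \theta:=\lim_{n\to\infty}\frac{\ln\bc(n)}{\ln n}\in[0,\infty]\ \text{ exists}.
\end{equation}
This includes the setting of \cite[Theorems~1.2 and~1.3]{GV}, and also unrestricted weights. Put
\[
 \bl^\ast=\sup_n\bl(n),\qquad
 \gamma=\theta\bl^\ast+\lfloor\bl^\ast/2\rfloor\ge1,\qquad
 D=d\,(\alpha+\gamma),
\]
where $\gamma=D=\infty$ if $\theta$ or $\bl^\ast$ is infinite. For $p\in[1,\infty]$ and $D<\infty$, define
\begin{equation}\label{eq:b}
 b(p)=\begin{cases}
  \alpha, & \text{if }\alpha p\le1,\\[1mm]
  \dfrac1p+\dfrac{\alpha-1/p}{D-1}, & \text{if }1\le\alpha p\le D,\\[3mm]
  \dfrac1p+\dfrac{\alpha}{D}, & \text{if }\alpha p\ge D.
 \end{cases}
\end{equation}
For $D=\infty$, set $b(p)=\min\{\alpha,1/p\}$.

\subsubsection{Approximation with respect to the $L^p$ norm}

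\begin{theorem}[consequence of Theorems~\ref{thm:LpError} and~\ref{thm:LpHard}]\label{thm:A}
Let $\bl^\ast\ge3$ and $D\ge\frac{d+3}{2}$. Then
\[
 \bdet(U,\iota_p)=\bmc(U,\iota_p)=b(p)\qquad\text{for all }p\in[1,\infty].
\]
\end{theorem}

\emph{The condition on $D$ holds automatically if $d\ge3$, or if $\bl^\ast\ge4$, or if $\alpha\ge1$.} The endpoint $p=\infty$ is the formula of \cite[Theorem~1.1]{GV}.

For $p=2$, the order previously known to be achievable was $\frac{\alpha}{2+2\alpha}$ \cite[Theorem~1.2]{GV}, which is smaller than $b(2)$ for all parameters. The hardness bound of \cite{GLT}, proved for $\bc\equiv1$, is $\frac1p+\frac\alpha D$. In the setting of Theorem~\ref{thm:A} and for finite depth, that bound is therefore sharp on $U$ exactly when $\alpha p\ge D$.

The theorem also shows where the gap begins. If $D>2$, then \emph{the approximation rate $\alpha$ is the optimal sampling order in $L^p$ if and only if $\alpha p\le1$.}

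\subsubsection{Integration}

\begin{theorem}[proved in Section~\ref{sec:Int}]\label{thm:B}
Under the assumptions of Theorem~\ref{thm:A},
\[
 \bdet(U,\Int)=b(1)\qquad\text{and}\qquad\bmc(U,\Int)=\tfrac12+b(2).
\]
\end{theorem}

In particular, deterministic quadrature achieves an order of at least $\min\{\alpha,1\}$. The order obtained in \cite{GV} is $\frac{\alpha}{1+2\alpha}<\frac12$. As an example, take $d=10$, $\bl^\ast=4$, $\bc\equiv1$ and $\alpha=2$:
\begin{center}
\begin{tabular}{lcc}
problem & bounds stated in \cite{GV,GLT} & exact order\\ \hline
approximation in $L^2$ & $[1/3,\ 11/20]$ & $7/13$\\
deterministic quadrature & $[2/5,\ 4/3]$ & $40/39$\\
Monte Carlo quadrature & $[5/6,\ 3/2]$ & $27/26$
\end{tabular}
\end{center}

\subsubsection{Uniform approximation with one hidden layer}

\begin{theorem}[consequence of Theorems~\ref{thm:LpError}, \ref{thm:ShallowError} and~\ref{thm:ShallowHard}]\label{thm:C}
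Let $\bl^\ast=2$ and $\theta<\infty$, so that $\gamma=2\theta+1$. If $\alpha\le\frac12$, then
\[
 \bdet(U,\iota_\infty)=\bmc(U,\iota_\infty)=\frac1d\cdot\frac{\alpha}{\alpha+\gamma}.
\]
If $\alpha>\frac12$, then in every dimension $d$,
\[
 \frac{\alpha-\frac12}{\alpha+\gamma+2}\le\bdet(U,\iota_\infty)\le\bmc(U,\iota_\infty)\le\frac{\alpha}{\alpha+\gamma}.
\]
\end{theorem}

Thus \emph{for one hidden layer, the optimal order tends to zero with growing dimension if and only if $\alpha\le\frac12$.} As $\alpha\to\infty$ the order tends to $1$, whereas with two hidden layers it never exceeds $1/d$.

\subsubsection{General Comments}\label{sub:comments}

\begin{itemize}
\item Remark~\ref{rem:corner} determines the orders also for $d=1$ and $D<2$. For $\bl^\ast\ge3$, the only case left open is then $d=2$, $\bl^\ast=3$, $\alpha+3\theta<\frac14$. There our error bounds still hold, but we prove their optimality only when $\alpha p\ge D$. For $\bl^\ast=2$, $d\ge2$ and $\alpha>\frac12$ we do not determine the exact order.
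\item As in \cite{GV}, the sample points are chosen non-adaptively and only their number is counted. We make no claim about running times, and the constants in our bounds depend on $d$.
\item The exponent $b(p)$ arises as follows. Suppose $h\in U$ vanishes at $m$ well chosen points. Up to lower-order factors, the set $\{|h|>10n^{-\alpha}\}$ has measure at most $n/m$, because of the number of parameters. It also has measure at most $n^D/m^2$, because a network is a difference of convex functions with controlled gradients. Sums of bumps on a shifted lattice show that the resulting rates cannot be improved.
\end{itemize}

\subsection{Related work}

\subsubsection{Sampling Complexity of Neural Network Classes}

Approximation spaces of neural networks originate in \cite{GKNV}. The closest works to ours are \cite{GV} and \cite{GLT}. For $d=1$, our hardness bounds for $L^2$ and for integration coincide with those of \cite[Sections~7 and~9]{GV}, so in that case only the matching error bounds are new. Single localized bumps give the hardness bounds in \cite{GLT} and, for fixed architectures, in \cite{BGV}. The squared ReLU is treated in \cite{AG}.

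From \cite{GV} we take the basic hat function, the amplification of a network by additional layers, and the passage from $L^2$ recovery to Monte Carlo quadrature. The last of these, like the use of average-case bounds for randomized methods, is classical; see \cite{Hei}.

\subsubsection{Recovery of Convex Functions}

Bonito, Cohen, Dahmen, DeVore, Petrova and Siegel \cite{BCD} showed that the $L^p$ sampling numbers of Lipschitz convex functions on $Q$ have the order $m^{-\min\{2/d,\,1/d+1/p\}}$, up to logarithms. Our Lemma~\ref{lem:DC} is a weak-type estimate corresponding to these exponents. We need it for differences of convex functions and for inexact data, and we prove it directly. The proof uses sections of a convex function and their polar sets, which are standard tools for the Monge--Amp\`ere equation \cite{Gut}. The layerwise decomposition of a ReLU network into convex functions appears, for instance, in \cite{ZNL}.

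\subsubsection{Approximation by Shallow Networks}

We use an approximation theorem of Yang and Zhou \cite{YZ}, which builds on work of Bach and of Siegel. Lemma~\ref{lem:radial} combines the Radon representation of a radial bump (compare \cite{OWSS}) with Barron's sampling argument for the uniform norm \cite{Bar}. Lemma~\ref{lem:ridge} adapts the Fourier proof of Nikolskii's inequality to sums of ridge functions.

\subsection{Notation}

We write $\varrho(t)=\max\{t,0\}$ and $\Dy=\{1,2,4,8,\dots\}$. The Lebesgue measure of a set is $|E|$ and its cardinality is $\#E$. For functions, $\|\cdot\|_p$ is the norm of $L^p(Q)$. The constants $C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $d,\alpha,p,\bl,\bc$ and on auxiliary exponents. Given an auxiliary exponent $\gamma'\in(0,\infty)$, we put $D'=d(\alpha+\gamma')$.

\subsection{Structure of the paper}

Section~\ref{sec:Setup} fixes the framework and lists the results that we quote. Section~\ref{sec:Rich} constructs families of bumps in $U$. Sections~\ref{sec:LpError} and~\ref{sec:LpHard} treat approximation in $L^p$, Section~\ref{sec:Int} treats integration, and Sections~\ref{sec:ShallowError} and~\ref{sec:ShallowHard} treat one hidden layer. Two lemmas on ridge functions are proved in Appendix~\ref{sec:App}.

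\section{Sampling complexity on neural network approximation spaces}\label{sec:Setup}

\subsection{Networks and sampling methods}

A network with $L$ layers computes $T_L\circ\varrho\circ T_{L-1}\circ\dots\circ\varrho\circ T_1:\R^d\to\R$, where $T_jx=A_jx+b_j$ and $\varrho$ acts componentwise. Its weights are the entries of all $A_j$ and $b_j$. The sets $\Sigma_n$ increase with $n$. Both $\Sigma_n$ and $U$ are invariant under multiplication by scalars in $[-1,1]$.

A deterministic method with $m$ samples is a map $f\mapsto\Phi(f(x_1),\dots,f(x_m))$ with fixed $x_i\in Q$ and arbitrary $\Phi$. A Monte Carlo method with $m$ samples is a random deterministic method whose expected number of samples is at most $m$ and whose output is measurable for each $f$. We write $e_m^{\rm det}(U,S)$ and $e_m^{\rm MC}(U,S)$ for the infimum, over such methods, of the supremum over $f\in U$ of the error and of the expected error, respectively. The optimal orders are $\sup\{\beta\ge0:e_m=\mathcal O(m^{-\beta})\}$. Clearly $\bdet\le\bmc$, and logarithmic factors in the number of samples do not affect the orders.

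For $k\in\N$ and $V>0$, let $\cS(k,V)$ be the set of functions
\[
 x\mapsto\sum_{j=1}^kc_j\,\varrho(a_j\cdot x+b_j)
 \qquad\text{with}\qquad\|a_j\|_{\ell^\infty}\le1,\quad|b_j|\le1,\quad\sum_j|c_j|\le V.
\]
Both parameters add when functions are added. By homogeneity, any single term $c\,\varrho(a\cdot x+b)$ lies in $\cS(1,V)$ for $V\ge|c|\max\{\|a\|_{\ell^\infty},|b|\}$. This includes constants.

\subsection{Results from the literature}

\begin{itemize}
\item[(F1)] $U-U\subset2\cdot17^\alpha\,U$; see \cite[Lemma~2.1]{GV}.

\item[(F2)] Under \eqref{eq:standing}, for each $t\in\R$ the family of sets $\{F>t\}$, $F\in\Sigma_n$, has VC dimension at most $Cn(\ln(2n))^{\nu+2}$, with $C$ independent of $n$ and $t$. This is \cite[Lemma~8.3]{GV}, which is based on \cite{BHLM}.

\item[(F3)] Let $\mathcal R$ be a family of sets with VC dimension at most $v\ge1$ in a probability space with measure $P$. For $0<\eta\le1$, some set of at most $Cv\eta^{-1}\ln(2/\eta)$ points meets every $R\in\mathcal R$ with $P(R)\ge\eta$ \cite{HW,BEHW}. The empirical measure $P_B$ of $B$ independent samples satisfies $\EE\sup_{R\in\mathcal R}|P_B(R)-P(R)|\le C\sqrt{v/B}$ \cite[Theorem~8.3.23]{Ver}. We apply this only to countable families and to finite unions of semialgebraic families, for which the usual measurability conditions hold.

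\item[(F4)] Let $\Omega\subset\R^d$ be bounded and let $r\in\N$ with $r<\frac{d+3}2$. Suppose $\|H\|_{W^{r,\infty}(\R^d)}\le1$. Then for every $N\in\N$ there is $g\in\cS(N,CN^{(d+3-2r)/(2d)})$ with $\sup_\Omega|H-g|\le CN^{-r/d}$, where $C=C(d,r,\Omega)$. This is \cite[Corollary~2.4(3)]{YZ} for the ReLU, after a dilation of the unit ball.
\end{itemize}

\subsection{A criterion for hardness}

The following lemma is a variant of the averaging arguments in \cite[Lemma~2.3 and Section~9]{GV}.

\begin{lemma}\label{lem:avg}
Let $N\ge4m$ and let $\varphi_1,\dots,\varphi_N\in C(Q)$ be nonnegative, with $\varphi_i\varphi_j=0$ for $i\ne j$ and with $\|\varphi_i\|_p$ independent of $i$ for each $p$. Suppose the indices are partitioned into blocks of size $k$, and that $f_J:=\sum_{i\in J}\varphi_i\in U$ whenever $J$ is contained in a block. Then, with absolute constants,
\[
 e_m^{\rm MC}(U,\iota_p)\gtrsim k^{1/p}\|\varphi_1\|_p,\qquad
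 e_m^{\rm det}(U,\Int)\gtrsim k\,\|\varphi_1\|_1,\qquad
 e_m^{\rm MC}(U,\Int)\gtrsim\sqrt k\,\|\varphi_1\|_1 .
\]
\end{lemma}

\begin{proof}
Let $A$ be a deterministic method with at most $2m$ samples. At least half of the $\varphi_i$ vanish at all sample points; call their indices unseen. Choose a block $\Gamma$ uniformly at random, and then a uniformly random subset $J\subset\Gamma$. Let $I$ be the set of unseen indices in $\Gamma$, so that $\EE\,\#I\ge k/2$.

Condition on $\Gamma$ and $J\setminus I$. Then $A(f_J)$ is fixed, and $J':=J\triangle I$ has the same distribution as $J$. By the triangle inequality, the conditional expected error for a solution map $S$ is at least $\frac12\EE\|Sf_J-Sf_{J'}\|$. For $S=\iota_p$ we have
\[
 \|f_J-f_{J'}\|_p=\|f_I\|_p\ge\tfrac{\#I}{k}\,k^{1/p}\|\varphi_1\|_p .
\]
For $S=\Int$, the difference is $\|\varphi_1\|_1$ times a sum of $\#I$ independent signs. By Khintchine's inequality, this sum has expected modulus $\gtrsim\sqrt{\#I}\ge\frac{\#I}{k}\sqrt k$.

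Now remove the conditioning. A Monte Carlo method with $m$ samples uses at most $2m$ samples with probability at least $\frac12$, so both Monte Carlo bounds follow. Finally, some block has $\#I\ge k/2$, and $A(f_I)=A(0)$. This gives the deterministic bound.
\end{proof}

\section{Lattices of bumps in the unit ball}\label{sec:Rich}

We first give a sufficient condition for membership in $U$. Put
\[
 \cG(k,V)=\{\varrho\circ g:g\in\cS(k,V)\}\ \text{ if }\bl^\ast\ge3,
 \qquad\cG(k,V)=\cS(k,V)\ \text{ if }\bl^\ast=2 .
\]

\begin{lemma}\label{lem:member}
Let $0<\gamma'<\gamma$ and $C_0\ge1$. There is $\kappa>0$ with the following property. Let $k\in\N$, $V\ge1$ and $f\in C(Q)$ with $\|f\|_\infty\le C_0$. Suppose that for every $B\in\N$ there are $G_1,\dots,G_B\in\cG(k,V)$ and $c_1,\dots,c_B\in[-1,1]$ with $\|f-\sum_jc_jG_j\|_\infty\le C_0B^{-\alpha}$. Then
\[
 \kappa\cdot\max\bigl\{k,V^{1/(\alpha+\gamma')}\bigr\}^{-\alpha}f\in U .
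\]
\end{lemma}

\begin{proof}
Let $L=\bl^\ast$ if this is finite. Otherwise fix $L\ge3$ with $\lfloor L/2\rfloor\ge\gamma'$. There is $n_0$ such that $\bl(n)\ge L$ and $\bc(n)^Ln^{\lfloor L/2\rfloor}\ge n^{\gamma'}$ for all $n\ge n_0$. Set $n=n_0\lceil\max\{k,V^{1/(\alpha+\gamma')}\}\rceil$, and choose $0<R\le\bc(n)$ with $R^Ln^{\lfloor L/2\rfloor}=n^{\gamma'}$.

\textbf{Step 1 (One function).} Let $g\in\cS(k,V)$, so that $\tilde g:=n^{-\alpha-\gamma'}g\in\cS(n,1)$. The outer coefficients of $n\tilde g$ have absolute sum at most $n$. By repeating neurons, we can write $n\tilde g$ with at most $2n$ neurons and with all weights in $[-1,1]$. Multiplying all weights by $R$ gives a two-layer network for $R^2n\tilde g$.

Appending the two layers $z\mapsto\sum_{i=1}^nR\,\varrho(R\,\varrho(z))$ turns an output $z$ into $R^2n\,\varrho(z)$. We do this $\lfloor L/2\rfloor-1$ times. If $L$ is odd, we also append the layer $z\mapsto R\,\varrho(z)$. The resulting network computes $n^{-\alpha}\varrho\circ g$ if $L\ge3$, and $n^{-\alpha}g$ if $L=2$. It has $L$ layers, no output bias, and at most $C_1n$ nonzero weights, all bounded by $R$, where $C_1=2(d+2)+L$.

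\textbf{Step 2 (Sums).} Placing $B$ such networks in parallel shows that $n^{-\alpha}\sum_jc_jG_j\in\Sigma_{C_1nB}$. For $N\ge C_1n$, take $B=\lfloor N/(C_1n)\rfloor$ to obtain
\[
 \dist(n^{-\alpha}f,\Sigma_N)\le C_0(nB)^{-\alpha}\le C_0(2C_1)^\alpha N^{-\alpha}.
\]
For $N<C_1n$, the final bound holds because $0\in\Sigma_N$. Hence $C_0^{-1}(2C_1n)^{-\alpha}f\in U$.
\end{proof}

The next result places any subset of a lattice of $K^d$ bumps of width $1/M$ in the unit ball. Building the bumps one at a time would require $V\asymp K^dM$. Instead we build the whole lattice with $V\asymp KM$ and delete the unwanted bumps at a cost that does not depend on $M$. Set
\[
 r_\alpha=\tfrac{d+3}2\ \text{ if }\alpha\le1,\qquad r_\alpha=2d\ \text{ if }\alpha>1 .
\]

\begin{proposition}\label{prop:lattice}
Let $\bl^\ast\ge3$ and $0<\gamma'<\gamma$. There are $\kappa>0$ and a nonzero continuous $\varphi:\R^d\to[0,1]$, supported in $[\frac14,\frac34]^d$, such that the following holds. Let $K,M\in\N$ with $K\mid M$, and put $k=K^d$ and $V=KM+K^{r_\alpha}$. If $\alpha>1$, assume $M\ge dk$. Let $\Gamma$ be a residue class of $\{0,\dots,M-1\}^d$ modulo $M/K$, so that $\#\Gamma=k$. Then
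\[
 \kappa\cdot\max\bigl\{k,V^{1/(\alpha+\gamma')}\bigr\}^{-\alpha}\sum_{i\in J}\varphi(M\,\cdot\,-\,i)\in U
 \qquad\text{for all }J\subset\Gamma.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1 (The full lattice).} The hat $\Lambda(t)=\varrho(4t-1)-2\varrho(4t-2)+\varrho(4t-3)$ has height $1$ and support $[\frac14,\frac34]$. Write $\Gamma=\Gamma_1\times\dots\times\Gamma_d$ and put
\[
 \vartheta(x)=\varrho\Bigl(\sum_{l=1}^d\Lambda(x_l)-(d-1)\Bigr),\qquad
 \Delta(x)=\sum_{l=1}^d\sum_{j\in\Gamma_l}\Lambda(Mx_l-j)-(d-1).
\]
For each $l$, at most one term of the inner sum is nonzero. Consequently,
\[
 1-d\le\Delta\le1,\qquad
 \varrho\circ\Delta=\sum_{i\in\Gamma}\vartheta(M\,\cdot\,-\,i),\qquad
 \Delta\in\cS(CK,CKM).
\]
The $i$-th summand is supported in the cube $P_i=M^{-1}(i+[\frac14,\frac34]^d)$, whose centre we call $z_i$. We may assume $J\ne\varnothing$.

\textbf{Step 2 (Deletion for $\alpha>1$).} Take $\varphi=\vartheta$ and $a=(K,K^2,\dots,K^d)$. For $i,i'\in\Gamma$, the vector $K(z_{i'}-z_i)$ has integer entries of modulus less than $K$. Hence $a\cdot(z_{i'}-z_i)$ is an integer that vanishes only for $i=i'$. For $x\in P_{i'}$ we have $|a\cdot(x-z_{i'})|\le dk/(4M)\le\frac14$.

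Let $\Pi$ be the trapezoid function with $\Pi=1$ on $[-\frac14,\frac14]$ and support $[-\frac12,\frac12]$. It is a sum of four ReLU terms. Thus
\[
 \psi(x):=\sum_{i\in\Gamma\setminus J}\Pi\bigl(a\cdot(x-z_i)\bigr)
\]
belongs to $\cS(4k,Ck^2)$. It is nonnegative, vanishes on $P_i$ for $i\in J$, and equals $1$ on $P_i$ for $i\in\Gamma\setminus J$. Therefore $\sum_{i\in J}\varphi(M\cdot-\,i)=\varrho\circ(\Delta-\psi)\in\cG(Ck,CV)$, and Lemma~\ref{lem:member} applies.

\textbf{Step 3 (Deletion for $\alpha\le1$).} Fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac34,\infty)$. Take $\varphi=\chi\circ\vartheta$. The cubes $P_i$, $i\in\Gamma$, have mutual distance at least $1/(2K)$. Hence the $2K$-Lipschitz function
\[
 \psi_0(x)=\min\Bigl\{1,\ 2K\dist\Bigl(x,\bigcup_{i\in J}P_i\Bigr)\Bigr\}
\]
vanishes on $P_i$ for $i\in J$ and equals $1$ on $P_i$ for $i\in\Gamma\setminus J$. Apply (F4) to $\psi_0/(2K)$, with $r=1$ and with $N$ a large constant multiple of $k$. This gives $\psi\in\cS(Ck,CK^{(d+3)/2})$ with $\|\psi-\psi_0\|_\infty\le\frac14$. With $\Theta(s,t):=\chi(s)(1-\chi(t))$, we obtain the exact identity
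\[
 \sum_{i\in J}\varphi(Mx-i)=\Theta\bigl(\Delta(x),\psi(x)\bigr)\qquad(x\in Q).
\]

Now apply (F4) in dimension $2$, with $r=2$ and $\Omega=[-d,1]\times[-1,2]$, to a multiple of the fixed function $\Theta$. This approximates $\Theta$ up to $C/N$ by $N$ neurons whose outer coefficients have absolute sum at most $CN^{1/4}$. After repeating neurons, there are at most $CN$ of them and all coefficients lie in $[-1,1]$. So for every $B\in\N$ there are $c_j,a_j,a_j',b_j\in[-1,1]$ with
\[
 \Bigl\|\Theta(\Delta,\psi)-\sum_{j=1}^Bc_j\,\varrho(a_j\Delta+a_j'\psi+b_j)\Bigr\|_\infty\le CB^{-1}\le CB^{-\alpha}.
\]
Since $a_j\Delta+a_j'\psi+b_j\in\cS(Ck,CV)$, Lemma~\ref{lem:member} applies again.
\end{proof}

\section{Error bounds for approximation in $L^p$}\label{sec:LpError}

This section assumes only \eqref{eq:standing}. We will use an elementary fact twice. Let $S\subset\R^d$ be compact and convex with $|S|>0$, and let $x\in S$. Choose $y_1,\dots,y_d\in S$ maximizing $\delta=|\det(y_1-x,\dots,y_d-x)|$. The simplex with vertices $x,y_1,\dots,y_d$ lies in $S$ and has volume $\delta/d!$. Together with Cramer's rule, this gives
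\begin{equation}\label{eq:simplex}
 S\subset x+\sum_{i=1}^d[-1,1]\,(y_i-x)\qquad\text{and}\qquad\delta/d!\le|S|\le2^d\delta .
\end{equation}

\begin{lemma}\label{lem:net}
For every $m\in\N$ there is $X_m\subset Q$ with $\#X_m\lesssim m(\ln(2m))^{\nu+4}$ such that:
\begin{itemize}
\item[a)] $X_m$ meets every compact convex $S\subset Q$ with $|S|\ge1/m$;
\item[b)] if $n\in\Dy$, $F\in\Sigma_n$ and $|F|\le2n^{-\alpha}$ on $X_m$, then $|\{x\in Q:|F(x)|>2n^{-\alpha}\}|\le2n/m$.
\end{itemize}
\end{lemma}

\begin{proof}
We take the union of several sets given by (F3). By \eqref{eq:simplex}, each set in a) contains a simplex of volume at least $(2^dd!\,m)^{-1}$. Simplices have finite VC dimension, so $Cm\ln(2m)$ points suffice for a).

Part b) is trivial for $n>m$. For each $n\in\Dy$ with $n\le m$, apply (F3) with $\eta=n/m$ to the sets $Q\cap\{F>2n^{-\alpha}\}$, $F\in\Sigma_n$. By (F2), this takes at most $Cm(\ln(2m))^{\nu+3}$ points. Since $\Sigma_n=-\Sigma_n$, part b) follows.
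\end{proof}

Say that $F:\R^d\to\R$ has \emph{cost at most $V$} if $F=u-v$, where $u$ and $v$ are convex and $V$-Lipschitz with respect to the $\ell^1$ norm. The Lipschitz bound of \cite[Lemma~4.1]{GV} also holds for the cost.

\begin{lemma}\label{lem:cost}
If $\gamma<\gamma'<\infty$, then every $F\in\Sigma_n$ has cost at most $Cn^{\gamma'}$.
\end{lemma}

\begin{proof}
Since $\varrho(u-v)=\max\{u,v\}-v$, applying $\varrho$ does not increase the cost. If $G_j$ has cost at most $V_j$, then $b+\sum_ja_jG_j$ has cost at most $\sum_j|a_j|V_j$. Each component of $T_1$ has cost at most $R:=\bc(n)$. A network with $L$ layers therefore has cost at most $|A_L|\cdots|A_2|\,(R,\dots,R)^T$, with absolute values taken entrywise.

For even $j$, bound the norm of $|A_j|:\ell^\infty\to\ell^1$ by $Rn$. For odd $j$, bound the norm of $|A_j|:\ell^1\to\ell^\infty$ by $R$. The cost is thus at most $R^Ln^{\lfloor L/2\rfloor}\le\bc(n)^{\bl^\ast}n^{\lfloor\bl^\ast/2\rfloor}\lesssim n^{\gamma'}$.
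\end{proof}

The next lemma is the source of the middle regime in \eqref{eq:b}.

\begin{lemma}\label{lem:DC}
Let $F$ have cost at most $V$, let $0<t\le V$, and suppose $|F|\le t$ on $X_m$. Put $E=\{x\in Q:|F(x)|>4t\}$. Then, with constants depending only on $d$,
\[
 |E|\lesssim m^{-2}(V/t)^d,\qquad\text{and}\qquad E\ne\varnothing\ \Longrightarrow\ (V/t)^d\gtrsim m .
\]
\end{lemma}

\begin{proof}
Write $F=u-v$ as in the definition of the cost, and let $w=u+v$. In Steps 1--3 we fix $x\in E$ and subgradients $q_u,q_v\in[-V,V]^d$ of $u$ and $v$ at $x$. Put $q_x=q_u+q_v$ and
\[
 \phi(y)=w(y)-w(x)-q_x\cdot(y-x),\qquad S=\{y\in Q:\phi(y)\le t\}.
\]
The function $\phi$ is convex, and $0\le\phi(y)\le4V\|y-x\|_{\ell^1}$. Hence $S$ is compact and convex. It contains $x$ and, for each $i$, at least one of the points $x\pm\frac t{4V}e_i$. In particular $|S|>0$.

\textbf{Step 1 ($S$ is small).} Let $a(y)=F(x)+(q_u-q_v)\cdot(y-x)$. The function $F-a$ is the difference of two nonnegative functions whose sum is $\phi$. So $|F-a|\le t$ on $S$. Let $z$ maximize $|a|$ on $S$; then $|a(z)|\ge|a(x)|>4t$. On $S'=\frac34z+\frac14S\subset S$ we have $|a|\ge\frac12|a(z)|>2t$, and hence $|F|>t$. Thus $S'$ misses $X_m$, and Lemma~\ref{lem:net}~a) yields $|S|\le4^d/m$.

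\textbf{Step 2 (The polar set is large).} Define
\[
 P_x=\{\xi\in\R^d:\ |\xi\cdot(y-x)|\le t/2\text{ for all }y\in S\}.
\]
Testing with the points $x\pm\frac t{4V}e_i$ that lie in $S$ shows $P_x\subset[-2V,2V]^d$. By \eqref{eq:simplex}, $P_x$ contains every $\xi$ with $|\xi\cdot(y_i-x)|\le t/(2d)$ for $i=1,\dots,d$. Therefore
\begin{equation}\label{eq:polar}
 (4V)^d\ge|P_x|\ge\frac{(t/d)^d}{\delta}\ge\frac{(t/d)^d}{d!\,|S|}\gtrsim t^dm .
\end{equation}
This proves the second claim.

\textbf{Step 3 (Tilted sections).} For $q\in\R^d$, consider the set
\[
 S_q=\Bigl\{y\in Q:\ w(y)-q\cdot y\le t+\min_{z\in Q}\bigl(w(z)-q\cdot z\bigr)\Bigr\},
\]
whose definition does not involve $x$. We claim that
\begin{equation}\label{eq:tilt}
 x\in S_q\quad\text{and}\quad|S_q|\le8^d/m\qquad\text{for all }q\in q_x+P_x .
\end{equation}
Let $q=q_x+\xi$ with $\xi\in P_x$. If $y\in Q$ and $\phi(y)>t$, then $x+\frac t{\phi(y)}(y-x)\in S$ by convexity. Hence
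\[
 |\xi\cdot(y-x)|\le\tfrac12\max\{t,\phi(y)\}\qquad\text{for all }y\in Q.
\]
Up to an additive constant, $w(y)-q\cdot y$ equals $\phi_\xi(y):=\phi(y)-\xi\cdot(y-x)$. We have $\phi_\xi\ge-t/2$ on $Q$ and $\phi_\xi(x)=0$, so $x\in S_q$. If $y\in S_q$, then $\phi_\xi(y)\le t$. This forces $\phi(y)\le2t$, and so $\frac12(x+y)\in S$. Thus $|S_q|\le2^d|S|$, which proves \eqref{eq:tilt}.

\textbf{Step 4 (Double counting).} The set $\{(y,q):y\in S_q\}$ is closed, so
$Z=\{q\in[-4V,4V]^d:|S_q|\le8^d/m\}$ is measurable. By \eqref{eq:polar}, \eqref{eq:tilt} and Fubini's theorem,
\[
 |E|\,t^dm\lesssim\int_E|\{q\in Z:x\in S_q\}|\,dx\le\int_Z|S_q|\,dq\le(8V)^d\cdot\frac{8^d}{m}.\qedhere
\]
\end{proof}

We now apply these bounds at all levels of approximation simultaneously.

\begin{proposition}\label{prop:level}
Let $h\in U$ vanish on $X_m$. For $n\in\Dy$, put $\mu_n=|\{x\in Q:|h(x)|>10n^{-\alpha}\}|$. Then, for $1\le p<\infty$,
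\begin{equation}\label{eq:level1}
 \|h\|_p^p\lesssim\sum_{n\in\Dy}n^{-\alpha p}\mu_n\qquad\text{and}\qquad\mu_n\le\min\{1,2n/m\}.
\end{equation}
If $\gamma<\gamma'<\infty$, then moreover
\begin{equation}\label{eq:level2}
 \mu_n\lesssim n^{D'}/m^2,\qquad\text{and}\qquad\mu_n>0\ \Longrightarrow\ n^{D'}\gtrsim m .
\end{equation}
\end{proposition}

\begin{proof}
If $h(x)\ne0$, the least $n\in\Dy$ with $|h(x)|>10n^{-\alpha}$ satisfies $n\ge2$ and $|h(x)|\le10(n/2)^{-\alpha}$. This gives the bound for $\|h\|_p^p$.

Put $t=2n^{-\alpha}$ and choose $F\in\Sigma_n$ with $\|h-F\|_\infty\le t$. Then $|F|\le t$ on $X_m$, and $\{|h|>5t\}\subset\{|F|>4t\}$. Lemma~\ref{lem:net}~b) completes the proof of \eqref{eq:level1}. Lemmas~\ref{lem:cost} and~\ref{lem:DC}, with $V=Cn^{\gamma'}$ and $C\ge2$, give \eqref{eq:level2}.
\end{proof}

\begin{theorem}\label{thm:LpError}
For all $p\in[1,\infty]$ we have $\bdet(U,\iota_p)\ge b(p)$.
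\end{theorem}

\begin{proof}
Given the values of $f\in U$ on $X_m$, let $A_m(f)$ be an element of $U$ with these values, chosen as a function of the values alone. By (F1), $f-A_m(f)=2\cdot17^\alpha h$, where $h\in U$ vanishes on $X_m$. It suffices to bound $\|h\|_p$. In the first three cases, $p<\infty$.

\textbf{Case 1 ($\alpha p\le1$ or $D=\infty$).} For $0<\tau<\min\{1,\alpha p\}$, \eqref{eq:level1} gives $\mu_n\le(2n/m)^\tau$. Hence $\|h\|_p^p\lesssim m^{-\tau}$.

\textbf{Case 2 ($1<\alpha p\le D<\infty$).} Let $\gamma'>\gamma$ and $0<\tau<\frac{\alpha p-1}{D'-1}$, so that $\tau<1$. Then $\mu_n\lesssim(n/m)^{1-\tau}(n^{D'}/m^2)^\tau$, and hence
\[
 \|h\|_p^p\lesssim m^{-1-\tau}\sum_{n\in\Dy}n^{1+\tau(D'-1)-\alpha p}\lesssim m^{-1-\tau}.
\]

\textbf{Case 3 ($\alpha p>D$).} Let $\gamma'>\gamma$ with $D'<\alpha p$. By \eqref{eq:level2},
\[
 \|h\|_p^p\lesssim m^{-2}\sum_{n\in\Dy,\ n^{D'}\gtrsim m}n^{D'-\alpha p}\lesssim m^{-1-\alpha p/D'}.
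\]

\textbf{Case 4 ($p=\infty$).} We may assume $D<\infty$ and $h\ne0$. Let $\gamma'>\gamma$. By continuity, the least $n\in\Dy$ with $10n^{-\alpha}<\|h\|_\infty$ has $\mu_n>0$. So $\|h\|_\infty\lesssim n^{-\alpha}\lesssim m^{-\alpha/D'}$.

In each case, the exponent in the resulting bound for $\|h\|_p$ tends to $b(p)$ as $\tau$ tends to its upper limit and $\gamma'\downarrow\gamma$.
\end{proof}

\section{Hardness of approximation in $L^p$}\label{sec:LpHard}

\begin{theorem}\label{thm:LpHard}
Let $\bl^\ast\ge3$ and $D\ge\frac{d+3}2$. Then $\bmc(U,\iota_p)\le b(p)$ for all $p\in[1,\infty]$.
\end{theorem}

\begin{proof}
We have $D\ge2$. If $\alpha>1$, then $D>2d$. So $r_\alpha\le D$ in all cases.

\textbf{Step 1 (Choosing the lattice).} With the convention $1/\infty=0$, set
\[
 \sigma=1\ \text{ if }\alpha p\le1,\qquad
 \sigma=\tfrac1{D-1}\ \text{ if }1<\alpha p<D,\qquad
 \sigma=0\ \text{ if }\alpha p\ge D .
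\]
Let $K=\lceil m^{\sigma/d}\rceil$ and $M=K\lceil4m^{(1-\sigma)/d}\rceil$. Then $k=K^d\asymp m^\sigma$ and $4m\le M^d\lesssim m$. If $\alpha>1$, then $\sigma\le\frac1{D-1}<\frac1d$, so $M\ge dk$ for large $m$.

Let $0<\gamma'<\gamma$. By Proposition~\ref{prop:lattice}, for large $m$ the $M^d$ functions $\eps\,\varphi(M\cdot-\,i)$ satisfy the assumptions of Lemma~\ref{lem:avg}, with the residue classes as blocks and with
\begin{equation}\label{eq:height}
 \eps\asymp m^{-\alpha s'},\qquad s'=\max\Bigl\{\sigma,\ \frac{1+\sigma}{D'},\ \frac{\sigma r_\alpha}{D'}\Bigr\}.
\end{equation}

\textbf{Step 2 (Completing the proof).} Lemma~\ref{lem:avg} gives $e_m^{\rm MC}(U,\iota_p)\gtrsim\eps\,(k/m)^{1/p}$. As $\gamma'\uparrow\gamma$, the exponent $s'$ tends to $s=\max\{\sigma,\frac{1+\sigma}D\}$. In the three cases above, $s$ equals $1$, $\frac1{D-1}$ and $\frac1D$, respectively. Hence
\begin{equation}\label{eq:match}
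 \bmc(U,\iota_p)\le\alpha s+\frac{1-\sigma}p=b(p).\qedhere
\end{equation}
\end{proof}

\section{Error bounds and hardness for numerical integration}\label{sec:Int}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
\textbf{Step 1 (Error bounds).} Let $A_m$ be the method from Theorem~\ref{thm:LpError}. The rule $f\mapsto\int_QA_m(f)$ has error at most $\|f-A_m(f)\|_1$, so $\bdet(U,\Int)\ge b(1)$. For independent uniform points $z_1,\dots,z_m\in Q$, the estimator
\[
 \int_QA_m(f)+\frac1m\sum_{j=1}^m\bigl(f-A_m(f)\bigr)(z_j)
\]
is unbiased and has variance at most $m^{-1}\|f-A_m(f)\|_2^2$. So $\bmc(U,\Int)\ge\frac12+b(2)$.

\textbf{Step 2 (Hardness).} The bumps in the proof of Theorem~\ref{thm:LpHard} have integral $\asymp\eps/m$. Lemma~\ref{lem:avg} therefore gives
\[
 e_m^{\rm det}(U,\Int)\gtrsim\eps\,(k/m)\qquad\text{and}\qquad
 e_m^{\rm MC}(U,\Int)\gtrsim m^{-1/2}\,\eps\,(k/m)^{1/2}.
\]
Use the lattice chosen for $p=1$ in the first bound, and the one chosen for $p=2$ in the second. The identity in \eqref{eq:match} yields $\bdet(U,\Int)\le b(1)$ and $\bmc(U,\Int)\le\frac12+b(2)$.
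\end{proof}

\begin{remark}\label{rem:corner}
Let $\bl^\ast\ge3$. For $\sigma=0$ the hardness proof needs no condition on $D$. So the conclusion of Theorem~\ref{thm:A} always holds for $\alpha p\ge D$.

Now let $d=1$ and $D<2$, so that $\alpha<1$ and $r_\alpha=2$. Then the conclusions of Theorems~\ref{thm:A} and~\ref{thm:B} hold with $b(p)$ replaced by $\min\{\frac{2\alpha}D,\frac1p+\frac\alpha D\}$. Only the case $\alpha p\le D$ needs an argument. For $0<\tau<\alpha p/D'$, \eqref{eq:level2} and $\mu_n\le1$ give $\mu_n\lesssim(n^{D'}/m^2)^\tau$, hence $\|h\|_p^p\lesssim m^{-2\tau}$. So the optimal order is at least $2\alpha/D$. Conversely, the choice $\sigma=1$ in \eqref{eq:height} gives $s'\to2/D$, and so the order is at most $2\alpha/D$. The passage to integration is unchanged.
\end{remark}

\section{Error bounds for uniform approximation with one hidden layer}\label{sec:ShallowError}

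The Fourier transform of a localized ridge function is concentrated near a line. This lets us pass from $L^2$ to $L^\infty$ essentially as in dimension one, at the price of a factor $N^{1/2}$ for $N$ neurons. For $\alpha>\frac12$, the approximation error $N^{-\alpha}$ outweighs this factor.

\begin{theorem}\label{thm:ShallowError}
Let $\bl^\ast=2$, $\theta<\infty$ and $\alpha>\frac12$. Then $\bdet(U,\iota_\infty)\ge\frac{\alpha-1/2}{\alpha+\gamma+2}$.
\end{theorem}

\begin{proof}
Fix $\gamma'>\gamma$ and $\delta>0$. Put $\eta=\frac\alpha{\alpha+\gamma'}$ and $\lambda=1-\frac1{2\alpha}$, both in $(0,1)$. By Lemma~\ref{lem:cost}, every $h\in U$ satisfies $|h(x)-h(y)|\le4n^{-\alpha}+Cn^{\gamma'}|x-y|$ for all $n$. Optimizing over $n$ gives
\begin{equation}\label{eq:holder}
 |h(x)-h(y)|\lesssim|x-y|^\eta .
\end{equation}

\textbf{Step 1 (The sample points).} Let $\mathcal W_m$ be the set of maps $W:Q\to Q$ that act on each coordinate as $t\mapsto2^{-j}t$ or as $t\mapsto1-2^{-j}t$. The choice of the map and of $j\in\N_0$ with $2^j\le m$ may depend on the coordinate. Then $\#\mathcal W_m\lesssim(\ln(2m))^d$. Every $y\in[\frac1m,1-\frac1m]^d$ equals $W(x_0)$ for some $W\in\mathcal W_m$ and $x_0\in[\frac14,\frac12]^d$.

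Composing a network for $F\in\Sigma_n$ with $W$ changes only the first layer. The entries of $A_1$ do not grow, the new biases are bounded by $(d+1)\bc(n)$, and at most $n$ additional biases become nonzero. Dividing the first layer and the output bias by $d+1$ shows that $(d+1)^{-1}F\circ W\in\Sigma_{2n}$. Since $\lfloor n/2\rfloor\ge n/3$ for $n\ge2$, it follows that
\[
 c_0\,h\circ W\in U\qquad\text{for all }h\in U,\qquad\text{where }c_0=3^{-\alpha}(d+1)^{-1}.
\]
We sample on $\bigcup_{W\in\mathcal W_m}W(X_m)$. By (F1), it suffices to bound $\eps:=\|h\|_\infty\le1$ for $h\in U$ vanishing on this set, and for large $m$. We may assume $\eps\ge C_2m^{-\eta}$ with a large constant $C_2\ge1$, because $\eta>\frac{\alpha-1/2}{\alpha+\gamma'+2}$. By \eqref{eq:holder}, $|h(y)|\ge\eps/2$ for some $y\in[\frac1m,1-\frac1m]^d$. Write $y=W(x_0)$ as above. Then $H=c_0\,h\circ W\in U$ vanishes on $X_m$, and
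\[
 \|H\|_\infty\le\eps,\qquad|H(x_0)|\ge c_0\eps/2 .
\]

\textbf{Step 2 (An $L^2$ bound).} In \eqref{eq:level1} for $H$, only levels with $n^{-\alpha}<\eps$ contribute. Since $\alpha>\frac12$,
\[
 \|H\|_2^2\lesssim\frac1m\sum_{n\in\Dy,\ n>\eps^{-1/\alpha}}n^{1-2\alpha}\lesssim\zeta^2,
 \qquad\text{where}\quad\zeta:=\eps^\lambda m^{-1/2}\in[m^{-3/2},1].
\]
Let $N=\lceil\zeta^{-1/\alpha}\rceil\lesssim m^3$, and choose $F\in\Sigma_N$ with $\|H-F\|_\infty\le2\zeta$. Then $\|F\|_2\lesssim\zeta$. Moreover, $F$ is a sum of at most $N$ ridge functions $G_j$ with $\sum_j\|G_j\|_\infty\le(d+1)N\bc(N)^2\lesssim m^{3\gamma'}$.

\textbf{Step 3 (From $L^2$ to $L^\infty$).} Fix $\chi\in C_c^\infty((0,1)^d)$ with $\chi=1$ on $[\frac14,\frac12]^d$. Fix a Schwartz function $\phi$ with $\int\phi=1$ whose Fourier transform is supported in the unit ball, and put $\phi_w=w^{-d}\phi(\cdot/w)$. By \eqref{eq:holder}, the function $\chi H$, extended by zero, satisfies $|\chi H-(\chi H)*\phi_w|\lesssim w^\eta$. Choose $w=c_1\eps^{1/\eta}$ with a small constant $c_1\in(0,1)$. Then $m^{-1}\lesssim w\le1$ and $|((\chi H)*\phi_w)(x_0)|\gtrsim\eps$.

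Replace $H$ by $F$ and apply Lemma~\ref{lem:ridge} with $R=m^\delta$. For each fixed $s\in\N$, this gives
\[
 \eps\lesssim\zeta+(Nm^{\delta d}/w)^{1/2}\zeta+m^{d+3\gamma'-\delta s}.
\]
Fix $s$ so large that the last term is at most $m^{-2}$. Since $\eps\ge1/m$, this term can be absorbed on the left for large $m$. The first term is bounded by the second. Using $N^{1/2}\zeta\asymp\zeta^\lambda$, we obtain
\[
 \eps\lesssim m^{\delta d/2}\,\eps^{-1/(2\eta)}\,\eps^{\lambda^2}\,m^{-\lambda/2}.
\]
Collect the powers of $\eps$ and raise both sides to the power $2\alpha$. Since $2\alpha(1-\lambda^2)\le2$, $\alpha/\eta=\alpha+\gamma'$ and $\eps\le1$, it follows that
\[
 \eps^{\alpha+\gamma'+2}\lesssim m^{\alpha\delta d-(\alpha-1/2)}.
\]
Letting $\delta\downarrow0$ and $\gamma'\downarrow\gamma$ completes the proof.
\end{proof}

\section{Hardness of uniform approximation with one hidden layer}\label{sec:ShallowHard}

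\begin{theorem}\label{thm:ShallowHard}
Let $\bl^\ast=2$ and $\theta<\infty$. Then $\bmc(U,\iota_\infty)\le\frac\alpha{\alpha+\gamma}$. If $\alpha\le\frac12$, then $\bmc(U,\iota_\infty)\le\frac\alpha D$.
\end{theorem}

\begin{proof}
Let $0<\gamma'<\gamma$. For $M=4m$, the $M$ functions $x\mapsto\Lambda(Mx_1-i)$, $0\le i<M$, have disjoint supports and lie in $\cS(3,CM)$. By Lemma~\ref{lem:member}, they belong to $U$ after multiplication by $\kappa M^{-\alpha/(\alpha+\gamma')}$. Lemma~\ref{lem:avg} with $k=1$ gives $e_m^{\rm MC}(U,\iota_\infty)\gtrsim m^{-\alpha/(\alpha+\gamma')}$.

Now let $\alpha\le\frac12$ and $M=\lceil(4m)^{1/d}\rceil$. Fix a nonzero, nonnegative, smooth radial function $\varphi$ supported in the ball of radius $\frac14$. Let $z$ range over the centres of the $M^d$ subcubes of $Q$ with side $1/M$. The functions $\varphi(M(\cdot-z))$ have disjoint supports in $Q$. Since $B^{-1/2}\le B^{-\alpha}$, Lemmas~\ref{lem:radial} and~\ref{lem:member} show that they belong to $U$ after multiplication by $\kappa M^{-\alpha/(\alpha+\gamma')}$. Lemma~\ref{lem:avg} gives $e_m^{\rm MC}(U,\iota_\infty)\gtrsim m^{-\alpha/D'}$. In both bounds, let $\gamma'\uparrow\gamma$.
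\end{proof}

\appendix

\section{Postponed technical results}\label{sec:App}

We use the Fourier transform $\widehat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}\,dx$.

\subsection{A Nikolskii inequality for sums of ridge functions}

\begin{lemma}\label{lem:ridge}
Let $\chi\in C_c^\infty((0,1)^d)$, let $\phi$ be a Schwartz function with $\widehat\phi$ supported in the unit ball, and let $s\in\N$. Let $F=\sum_{j=1}^NG_j$, where $G_j(x)=g_j(a_j\cdot x)$ with continuous $g_j$ and unit vectors $a_j$. Then for all $w,R>0$,
\[
 \sup_{\R^d}|(\chi F)*\phi_w|\lesssim\Bigl(\frac{NR^{d-1}}w\Bigr)^{1/2}\|F\|_2+w^{-d}R^{-s}\sum_{j=1}^N\|G_j\|_\infty ,
\]
where $\phi_w=w^{-d}\phi(\cdot/w)$ and the constant depends only on $d,\chi,\phi,s$.
\end{lemma}

\begin{proof}
The left side is at most $C\int_{|\xi|\le1/w}|\widehat{\chi F}(\xi)|\,d\xi$. Let $Y$ be the set of $\xi$ in this ball that lie within distance $R$ of some line $\R a_j$. Then $|Y|\lesssim NR^{d-1}/w$. By the Cauchy--Schwarz inequality and Plancherel's theorem, the integral over $Y$ is bounded by a multiple of the first term.

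For any other $\xi$ in the ball and each $j$, there is a unit vector $e\perp a_j$ with $e\cdot\xi\ge R$. The function $G_j$ is constant in direction $e$, so $\partial_e^s(\chi G_j)=G_j\,\partial_e^s\chi$. Integration by parts gives $|\widehat{\chi G_j}(\xi)|\lesssim R^{-s}\|G_j\|_\infty$. Summing over $j$ and integrating over the ball yields the second term.
\end{proof}

\subsection{Shallow approximation of a radial bump}

\begin{lemma}\label{lem:radial}
Let $\varphi\in C_c^\infty(\R^d)$ be real, radial and nonzero. There is $C>0$ such that for all $M\ge1$, $z\in Q$ and $B\in\N$, there are $G_1,\dots,G_B\in\cS(2,CM)$ with
\[
 \Bigl\|\varphi(M(\cdot-z))-\frac1B\sum_{j=1}^BG_j\Bigr\|_\infty\le CB^{-1/2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (Integral representation).} Fourier inversion in polar coordinates gives
\[
 \varphi(x)=\int_{\mathbb S^{d-1}}g(\omega\cdot x)\,d\omega,\qquad
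 g(t)=\frac12\int_\R|r|^{d-1}\widehat\varphi(re_1)\,e^{2\pi irt}\,dr .
\]
The function $g$ is real and smooth, and $g$ and $g'$ vanish at infinity. The function $|r|^{d+1}\widehat\varphi(re_1)$ has integrable weak derivatives up to order three, so $|g''(b)|\lesssim(1+|b|)^{-3}$. Hence $\int g''=0$ and
\[
 g(t)=\int_\R g''(b)\bigl[\varrho(t-b)-\varrho(t)\bigr]\,db .
\]
Let $(\omega,b)$ be random with density $Z^{-1}(1+|b|)|g''(b)|$ on $\mathbb S^{d-1}\times\R$, where $Z<\infty$ is the normalizing constant. Then $\varphi(x)=\EE\,\Psi_{\omega,b}(x)$ for
\[
 \Psi_{\omega,b}(x)=Z\operatorname{sgn}(g''(b))\,\frac{\varrho(\omega\cdot x-b)-\varrho(\omega\cdot x)}{1+|b|}
 =\zeta(b)\int_0^1\mathbf 1_{\omega\cdot x>sb}\,ds ,
\]
where $\zeta(b)=-Z\operatorname{sgn}(g''(b))\,b/(1+|b|)\in[-Z,Z]$.

\textbf{Step 2 (Sampling).} Write $\zeta=\int_0^Z(\mathbf 1_{\zeta>u}-\mathbf 1_{-\zeta>u})\,du$. For fixed $s$, $u$ and sign, the sets
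\[
 \{(\omega,b):\ \pm\zeta(b)>u\ \text{ and }\ \omega\cdot x>sb\},\qquad x\in\mathbb Q^d,
\]
are intersections of a fixed set with half-spaces in $\R^{d+1}$. They form a family of VC dimension at most $d+2$. Apply the second part of (F3), integrate over $s$ and $u$, and use continuity in $x$. For independent copies $(\omega_j,b_j)$, this gives
\[
 \EE\sup_{x\in\R^d}\Bigl|\varphi(x)-\frac1B\sum_{j=1}^B\Psi_{\omega_j,b_j}(x)\Bigr|\le CB^{-1/2}.
\]
Fix a realization that satisfies this bound, and put $G_j=\Psi_{\omega_j,b_j}(M(\cdot-z))$. The two neurons of $G_j$ have inner weights and biases bounded by $\sqrt d\,M(1+|b_j|)$, and outer weights bounded by $Z/(1+|b_j|)$. Hence $G_j\in\cS(2,CM)$.
\end{proof}

\end{document}
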